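\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\pa}{p_{\mathcal A}}
\newcommand{\Pun}{\mathit{WP}_{\mathcal C}}
\newcommand{\Cost}{\mathit{WC}_{\mathcal T}}
\newcommand{\Ben}{\mathit{WB}_{\mathcal Y}}
\newcommand{\Lin}{\textsc{Linear}}
\newcommand{\Expo}{\textsc{Exponential}}
\newcommand{\Boinc}{\textsc{Boinc}}
\newcommand{\Top}{\textsc{Top}}
\newcommand{\Prob}{\textsc{Probation}}
\newcommand{\E}{\mathbb E}

\title{Internet Computing: Conditions for Eventual Correctness in Pools with Rational and Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Internet-based master-worker computing, a master repeatedly sends a task to $n$ workers out of a pool of $N$, and occasionally audits their replies. Its goal is eventual correctness: from some round on, it always obtains the correct result while auditing with the minimum probability $q$. Christoforou et al.\ showed that selecting workers by linear or exponential reputation achieves this if every worker is altruistic or malicious and some altruistic worker is always available. We extend their theorem to rational workers that learn by reinforcement, assuming that a rewarded honest reply meets their aspiration and being caught does not. With linear reputation, it suffices that an altruistic worker is always available, or that a rational worker is always available and fewer than $n$ non-malicious workers are only partially available. For non-degenerate learning parameters, this condition is also necessary. We give the exact condition for BOINC reputation, and identify the pool compositions on which exponential reputation succeeds for all parameter values. Finally, we present a new mechanism that needs only one always-available worker, either altruistic or rational with a reward that strictly covers its cost and aspiration. All other workers may be Byzantine. With a long enough probation period, its expected number of errors is at most $\frac{1-q}{q}\sum_{j\ge1}(1-jn/N)^+$, and we prove that this is exactly optimal in the worst case.
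\end{abstract}

\section{Introduction}

Volunteer computing and crowdsourcing platforms give a master cheap access to many workers, about which it knows very little. A worker may be altruistic and always compute the task, malicious and always return a wrong value, or rational and cheat when cheating has paid off. It may also fail to answer. The master can audit a round by computing the task itself, but the platform is only useful if audits are rare.

Sarmenta~\cite{sarmenta} combined voting, spot-checking and blacklisting against malicious workers. Christoforou et al.~\cite{ccpe} modeled rational workers by reinforcement learning, and asked when the master eventually obtains only correct results. In~\cite{opodis} they added reputation, and obtained this \emph{eventual correctness} with all three worker types under \Expo{} reputation, for a fixed set of workers that are always available. In other models, a single honest server suffices when all servers are consulted~\cite{crr}, and an adversarial majority can be tolerated when each sampled worker is honest with a fixed positive probability~\cite{supervised}.

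The work closest to ours is that of Christoforou, Fern\'andez Anta, Georgiou and Mosteiro~\cite{pool}. There, the master selects the $n$ most reputable workers of a pool, and workers are available only part of the time. Let us call a worker an \emph{anchor} if it is altruistic or rational and always available. They observe that an anchor is necessary. Their main theorem~\cite[Thm.~3]{pool} says that an \emph{altruistic} anchor is sufficient under \Lin{} or \Expo{} reputation, if the pool has \emph{no rational workers}. Under the same two hypotheses they characterize \Boinc{} reputation~\cite[Thm.~4]{pool}. Rational workers are studied only by simulation, and the number of errors is not bounded.

With rational workers, selection and learning interact. A rational worker that is caught early may never be selected again. One that has become honest resumes cheating if it is outvoted. We show that each effect can defeat the mechanism, and we find the pools in which it can.

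\paragraph{Our contributions.}
Call an altruistic or rational worker a \emph{part-timer} if it is not always available, and consider the following conditions on the pool.
\begin{itemize}
\item[(A)] There is an altruistic anchor.
\item[(B)] There is an anchor, and there are fewer than $n$ part-timers.
\item[(C)] All malicious workers are always available, or there are at least $n-1$ altruistic workers.
\end{itemize}
Throughout, a rewarded honest reply meets a rational worker's aspiration, and being caught falls short of it (Section~\ref{sec:model}).
\begin{itemize}
\item We analyze the unchanged mechanism of~\cite{pool} with all three worker types (Theorems~\ref{thm:lin}, \ref{thm:boinc} and~\ref{thm:exp}). Under \Lin{}, eventual correctness holds if (A) or (B) holds, and for non-degenerate learning parameters only then. Under \Boinc{}, it holds if and only if (B) holds. Under \Expo{}, it holds for all values of the numerical parameters if and only if (A) holds or both (B) and (C) hold. Both theorems of~\cite{pool} are special cases.
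\item We show that under \Expo{} and (A) the other $N-1$ workers may be Byzantine. The expected number of errors is then $O(N/q)$, where $q$ is the minimum audit probability and the base of the reputation is fixed (Theorem~\ref{thm:byz}).
\item We show that the necessary condition of~\cite{pool} becomes sufficient when one formula is changed. With \Lin{} truthfulness and an exponential responsiveness reputation, any anchor suffices in a pool of the three types (Theorem~\ref{thm:repair}).
\item We give a mechanism, whose audits depend on the replies, that tolerates $N-1$ Byzantine workers even when the anchor is rational, provided its reward strictly covers its cost and aspiration. With a long enough probation period, it attains the smallest possible worst-case expected number of errors. This number is $\frac{1-q}{q}\cdot\frac{N-n}{2n}$ when $n$ divides $N$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
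\end{itemize}
Several ingredients are borrowed. That a long run of audits makes rational workers honest is the idea behind~\cite{ccpe,opodis}. Theorem~\ref{thm:byz} uses the potential argument of the weighted majority algorithm~\cite{lw}. The last step of Lemma~\ref{lem:lock} is the familiar way in which a greedy bandit algorithm abandons its best arm (see, e.g.,~\cite{greedy}). The new mechanism combines blacklisting~\cite{sarmenta} with checking upon disagreement~\cite{crr,castro}.

\section{Model}\label{sec:model}

We use the model of~\cite{pool}, to which we add Byzantine workers where stated.

\paragraph{\bfseries Master-Worker Framework.}
In round $r=1,2,\dots$ the master sends a new task to a set $W^r$ of $n$ workers, taken from a pool of $N>n$. Each task has a single correct result. We write $R\subseteq W^r$ for the workers that reply, and $F\subseteq R$ for those that \emph{cheat}, that is, return a wrong value.

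\paragraph{\bfseries Worker unavailability.}
A selected worker $i$ replies with probability $d_i>0$, independently of the past and of the other workers. Otherwise it \emph{misses} the round. Anchors have $d_i=1$ and part-timers have $d_i<1$.

\paragraph{\bfseries Worker types.}
When they reply, altruistic workers are honest, malicious workers cheat, and a rational worker $i$ cheats with a probability $p_i$ that changes over time. The cheaters of a round return a common value. Unless we say otherwise, a pool contains only these three types. Its \emph{composition} is the number of workers of each type with $d_i=1$ and with $d_i<1$.

A \emph{Byzantine} worker decides freely whether to reply and what to return. It may use the past, the set $W^r$, the types of all workers and their current replies, but not the master's future random choices. The three types above are special cases.

\paragraph{\bfseries Auditing, Payoffs, Rewards and Aspiration.}
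After collecting the replies, the master audits with some probability $\pa(r)\in[q,1]$, where $q=\pa^{min}\in(0,1)$. An audit yields the correct result. Each honest worker then gets the payoff $\Ben$, and each cheater is \emph{caught} and gets $-\Pun$. Without an audit, the master can only compare the replies for equality. It accepts one of the returned values, if there is any, pays $\Ben$ to the workers that returned it, and pays $0$ to the rest. A \emph{mechanism} is any randomized rule for selecting, auditing and accepting within these constraints.

Computing a task costs $\Cost$, and a rational worker $i$ has an aspiration $a_i$. The parameters $\Ben,\Pun,\Cost,a_i$ are non-negative, and we always assume
\begin{equation}\label{eq:pay}
\Ben-\Cost\ge a_i \qquad\text{and}\qquad \Pun+a_i>0 .
\end{equation}
The first inequality is assumed in~\cite{pool}. The second holds in the simulations of~\cite{pool}; without it, a rational worker that starts with $p_i=1$ behaves as a malicious one.

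\paragraph{\bfseries Eventual Correctness.}
An \emph{error} is an unaudited round in which the master does not accept the correct value. This includes unaudited rounds with no reply. A statement holds in \emph{late} rounds if it holds in all but finitely many. An execution is \emph{eventually correct} if late rounds are not errors and have $\pa=q$. \emph{Eventual correctness} means that this happens almost surely. As in the proof of~\cite[Thm.~3]{pool}, the round from which it happens is random.

\paragraph{\bfseries Reputation.}
The reputation of worker $i$ is $\rho_i=s_iw_i$. Its \emph{responsiveness} is
\[
s_i=\frac{1+\text{number of replies of }i}{1+\text{number of selections of }i}.
\]
Let $c_i$ be the number of times $i$ was caught, $v_i$ the number of its audited honest replies, and $\mathit{streak}_i$ the number of these since it was last caught. Its truthfulness reputation, or \emph{weight}, is one of the following.
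\begin{itemize}
\item \Lin: $w_i=(v_i+1)/(v_i+c_i+1)$.
\item \Expo: $w_i=\varepsilon^{c_i}$, for a fixed $\varepsilon\in(0,1)$.
\item \Boinc: $w_i=0$ if $\mathit{streak}_i<10$, and $w_i=1-1/\mathit{streak}_i$ otherwise.
\end{itemize}
We write $w(X)=\sum_{i\in X}w_i$ and $z^+=\max\{z,0\}$.

\section{Reputation-based Mechanisms}\label{sec:mech}

\paragraph{\bfseries Master's Algorithm.}
We refer to Algorithm~1 of~\cite{pool} as \Top. It starts from any $\pa\in[q,1]$ and does the following in each round.
\begin{enumerate}
\item Select $n$ workers of highest reputation, breaking ties uniformly at random. Collect the replies and update responsiveness.
\item Audit with probability $\pa$. If there is no audit, accept a returned value whose senders have the largest total weight, breaking ties arbitrarily.
\item If there is an audit, update the weights. Add $\alpha_m(w(F)/w(R)-\tau)$ to $\pa$, or add $\alpha_m$ if $w(R)=0$, and truncate the result to $[q,1]$.
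\end{enumerate}
Here $\tau>0$ is the tolerance and $\alpha_m\ge0$ is the master's learning rate. If $\alpha_m=0$ then $\pa$ never changes, so in that case we require it to start at $q$.

\paragraph{\bfseries Workers' Algorithm.}
A rational worker starts with $p_i=y_i\in[0,1]$ and has a learning rate $\alpha_w>0$. It changes $p_i$ only after replying. Given the payoff $\Pi_i$, it adds $\alpha_w(\Pi_i-a_i)$ if it cheated, subtracts $\alpha_w(\Pi_i-\Cost-a_i)$ if it was honest, and truncates to $[0,1]$. Put
\[
\delta_i=\alpha_w(\Pun+a_i),\qquad k_i=\lceil p_i/\delta_i\rceil,\qquad K=\max_i\lceil1/\delta_i\rceil ,
\]
with $K=0$ if there are no rational workers. Then $0\le k_i\le K$. By~\eqref{eq:pay}, \emph{being caught lowers $k_i$ by one, and a rewarded honest reply does not raise it.}

For some negative results we exclude degenerate parameters. A rational worker is \emph{regular} if $\Ben-\Cost>a_i$ and $\delta_i<y_i<1$. Such a worker learns from rewards, may begin with either action, and is not made fully honest by one catch.

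\paragraph{\bfseries A Mechanism with Probation.}
The new mechanism, \Prob, has an integer parameter $\ell\ge1$. The master orders the pool uniformly at random and cuts it into $\lceil N/n\rceil$ consecutive groups of size $n$, filling the last one with workers of the first. It visits the groups in order, in passes $b=0,1,\dots$. During a visit it always selects the visited group, and acts as follows.
\begin{enumerate}
\item Audit the first $2^b\ell$ rounds (the probation), and then \emph{trust} the whole group.
\item In each further round, if some trusted worker replies and all trusted replies agree, audit with probability $q$, and accept their value if there is no audit. In any other case, audit with probability $1$.
\item Stop trusting a worker when it misses a round or is caught. End the visit when nobody is trusted.
\end{enumerate}

\section{Analysis}\label{sec:analysis}

We first collect some tools, then analyze \Top, and finally turn to \Prob. \emph{The proofs of Lemma~\ref{lem:lock} and Theorem~\ref{thm:exp}(iii) are in the Appendix.}

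We use two standard facts~\cite{williams}. By the conditional Borel--Cantelli lemma, almost surely, infinitely many events of an adapted sequence occur whenever the sum of their conditional probabilities given the past diverges. By the Azuma--Hoeffding inequality, a sum of $t$ martingale differences bounded by $2$ in absolute value is below $-z<0$ with probability at most $e^{-z^2/(8t)}$. In particular, such sums are almost surely $o(t)$. Statements about executions are meant almost surely.

We begin with a form of~\cite[Obs.~2]{pool} that applies to single executions.

\begin{observation}\label{obs}
Under any mechanism, an execution in which infinitely many sets $W^r$ contain no anchor is not eventually correct.
\end{observation}
\begin{proof}
Such a round has no correct reply with probability at least $\prod_{i:d_i<1}(1-d_i)>0$. So infinitely many rounds have no correct reply. If infinitely many of these have $\pa=q$, then infinitely many are errors. Otherwise $\pa\ne q$ infinitely often. \qed
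\end{proof}

\begin{lemma}\label{lem:mark}
Mark some rounds, by a rule that uses only what happens before the audit decision of the round. Let $D$ be a positive integer.
\begin{itemize}
\item[(a)] If infinitely many rounds are marked and we cut their sequence into blocks of $D$, then the fully audited blocks have lower density at least $q^D$.
\item[(b)] Suppose that a quantity with values in $\{0,\dots,D-1\}$ does not increase in late unmarked rounds, and decreases in late marked rounds that are audited. Then finitely many rounds are marked.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X_t=1$ if the $t$-th marked round is audited or does not exist, and $X_t=0$ otherwise. Then $\Pr(X_t=1\mid X_1,\dots,X_{t-1})\ge q$. So the product of the $X_t$ over a block has mean at least $q^D$ given the earlier blocks, and (a) follows from Azuma--Hoeffding. In (b), no late block can be fully audited, so (a) gives the claim. \qed
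\end{proof}

Call a worker \emph{persistent} if it is selected infinitely often. Late rounds involve only persistent workers. A persistent worker replies infinitely often, and by Lemma~\ref{lem:mark}(a) it is audited infinitely often. Hence \emph{the weight of a persistent malicious worker tends to $0$} under all three reputation types. Moreover, $s_i\to d_i$ for persistent workers, so every $s_i$ is bounded away from $0$.

We say that an execution \emph{settles} if rational workers cheat only finitely often.

\begin{lemma}\label{lem:finish}
If an execution of \Top{} settles and $W^r$ contains an anchor in late rounds, then it is eventually correct.
\end{lemma}
\begin{proof}
A persistent anchor is audited infinitely often and caught finitely often. Under each reputation type, its weight is therefore bounded away from $0$ in late rounds. In late rounds such an anchor replies correctly, while all cheaters are malicious and $w(F)\to0$. So the correct value wins the vote, and $w(F)/w(R)\le\tau/2$. Each late audit lowers $\pa$ by at least $\alpha_m\tau/2$ or leaves it equal to $q$, and there are infinitely many audits. \qed
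\end{proof}

The next lemma needs no assumption on the composition of the pool. The point is that the two forgiving reputation types do not let a rational worker stay at the level of a malicious one, however often it is led to cheat.

\begin{lemma}\label{lem:settle}
With \Lin{} or \Boinc{} reputation, executions of \Top{} settle in every pool.
\end{lemma}
\begin{proof}
Consider \Lin{} first, and fix a rational worker $j$. If $K+1$ consecutive replies of $j$ are audited, one of them is honest, because each catch lowers $k_j$. Apply Lemma~\ref{lem:mark}(a) to the rounds in which $j$ replies, with $D=K+1$. If $j$ is persistent, its audited honest replies have positive lower density among its replies, so $w_j$ is bounded away from $0$. Thus, in late rounds, any selected rational worker outweighs all selected malicious workers together.

Now mark the rounds in which a rational worker cheats. In a late unmarked round, every rational worker that replies is honest and is rewarded, so $\sum_jk_j$ does not increase. In an audited marked round it decreases. Since $0\le\sum_jk_j\le NK$, Lemma~\ref{lem:mark}(b) applies.

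For \Boinc, mark a round if some rational worker cheats, or replies while its streak is below $10$. Consider the bounded sum
\[
\sum_{j\text{ rational}}\bigl(11k_j+(10-\mathit{streak}_j)^+\bigr).
\]
Malicious workers always have weight $0$. So in an unmarked round every rational worker that replies is honest and rewarded, and the sum does not increase. In an audited round, the term of a cheater changes by at most $-11+10$. The term of an honest replier does not increase, and it decreases if the streak was below $10$. Again Lemma~\ref{lem:mark}(b) applies. \qed
\end{proof}

What remains is whether an anchor keeps being selected. Enough part-timers can displace all rational anchors for good, however low their own availability is.

\begin{lemma}\label{lem:lock}
Suppose that (A) fails, there are at least $n$ part-timers, and all rational workers are regular. Under \Top{} with \Lin{} or \Expo{} reputation, with positive probability only part-timers are selected in late rounds.
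\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:lin}
Consider \Top{} with \Lin{} reputation, in a pool of altruistic, malicious and rational workers. Eventual correctness holds if (A) or (B) holds. If all rational workers are regular, it holds only in these cases.
\end{theorem}
\begin{proof}
For sufficiency, by Lemmas~\ref{lem:finish} and~\ref{lem:settle}, we must show that late rounds select an anchor.

Under (A), the altruistic anchor keeps the maximum reputation $1$, so every $W^r$ contains a worker of reputation $1$. A persistent worker that is not an anchor eventually misses a round or is caught, and its reputation is below $1$ from then on. So in late rounds, a selected worker of reputation $1$ is an anchor.

Under (B), fix an anchor. It has responsiveness $1$ and is caught finitely often, so its reputation is bounded away from $0$. A set of $n$ workers with no anchor contains a malicious worker. In late rounds, a selected malicious worker has lower reputation than the fixed anchor, which must then be selected too.

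If neither condition holds, then either there is no anchor or Lemma~\ref{lem:lock} applies. Observation~\ref{obs} concludes the proof. \qed
\end{proof}

Under \Boinc{} reputation it makes no difference whether a worker is altruistic or rational.

\begin{theorem}\label{thm:boinc}
Consider \Top{} with \Boinc{} reputation, in a pool of altruistic, malicious and rational workers. Eventual correctness holds if and only if (B) holds.
\end{theorem}
\begin{proof}
Assume (B), fix an anchor $i$, and suppose that infinitely many rounds select no anchor. Each of them selects a malicious worker, whose reputation is $0$. So infinitely many rounds begin with fewer than $n$ workers of positive reputation. In every round that begins in this way, $i$ is selected with probability at least $1/N$. Hence $i$ is persistent, and by Lemma~\ref{lem:settle} its reputation is positive in late rounds. Then every late round that selects a malicious worker also selects $i$, a contradiction. Lemmas~\ref{lem:finish} and~\ref{lem:settle} give eventual correctness.

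For the converse we follow~\cite{pool}. By Observation~\ref{obs}, we may assume that there is a set $H$ of $n$ part-timers. With positive probability, in each of the first $K+10$ rounds $H$ is selected, replies and is audited, and its rational members cheat until their $p_i$ is $0$. From then on, the members of $H$ are honest and have positive reputation, and everybody else has reputation $0$. So $H$ is selected forever, and Observation~\ref{obs} applies. \qed
\end{proof}

With \Expo{} reputation and an altruistic anchor, nothing needs to be assumed about the other workers.

\begin{theorem}\label{thm:byz}
Consider \Top{} with \Expo{} reputation, in a pool with an altruistic anchor and $N-1$ Byzantine workers. Eventual correctness holds, and the expected total number of errors is at most
\[
(N-1)\Bigl(1+\frac{1-q}{q(1-\varepsilon)}\Bigr).
\]
\end{theorem}
\begin{proof}
Every $W^r$ contains a worker of reputation $1$. Call the round \emph{exceptional} if some such worker misses it. That worker never regains reputation $1$, so there are at most $N-1$ exceptional rounds. Let $f_r$ be the value of $w(F)$ in round $r$, before any update. In a non-exceptional round some returned value has weight at least $1$, so an error requires $f_r\ge1$.

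An audit in round $r$ lowers the total weight of the Byzantine workers, initially $N-1$, by $(1-\varepsilon)f_r$. Therefore
\[
\E\sum_r\pa(r)f_r\le\frac{N-1}{1-\varepsilon}.
\]
The expected number of non-exceptional errors is at most $\E\sum_r(1-\pa(r))f_r$. Since $1-\pa(r)\le\frac{1-q}{q}\pa(r)$, the bound follows.

Since $\pa(r)\ge q$, we also get $f_r\to0$. So in late rounds a worker of weight $1$ replies correctly and wins the vote, and $w(F)/w(R)\le\tau/2$. As in Lemma~\ref{lem:finish}, $\pa$ reaches $q$ and stays there. \qed
\end{proof}

With rational anchors, \Expo{} is weaker than \Lin. A malicious worker that rarely replies is rarely caught, and so it keeps a large weight. Whenever it outvotes a rational worker it teaches that worker to cheat, and the resulting catches are never forgiven. Condition (C) rules this out.

\begin{theorem}\label{thm:exp}
Consider \Top{} with \Expo{} reputation, in a pool of altruistic, malicious and rational workers.
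\begin{itemize}
\item[(i)] Eventual correctness holds under (A), under (B) and (C) together, and under (B) if $q>KN^2/(KN^2+1)$.
\item[(ii)] It fails if neither (A) nor (B) holds and all rational workers are regular.
\item[(iii)] For every composition that satisfies neither (A) nor (C), it fails for some values of the parameters, with $\alpha_m=0$ and regular rational workers.
\end{itemize}
Thus a composition guarantees eventual correctness for all parameter values if and only if it satisfies (A), or both (B) and (C).
\end{theorem}
\begin{proof}
Part (ii) follows from Lemma~\ref{lem:lock} and Observation~\ref{obs}, and part (iii) is proved in the Appendix. In (i), the case (A) is covered by Theorem~\ref{thm:byz}. Under (B) it is enough to show that executions settle. The argument for (B) in Theorem~\ref{thm:lin} then applies unchanged, followed by Lemma~\ref{lem:finish}.

Suppose there are at least $n-1$ altruistic workers. Their reputations are bounded away from $0$. So a late round that selects a malicious worker selects all of them, and has no place for a rational worker. In late rounds, therefore, a rational worker can be outvoted only if another rational worker cheats. Lemma~\ref{lem:mark}(b) applies to $\sum_jk_j$, as in Lemma~\ref{lem:settle}.

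For the two remaining cases, let $j$ range over the rational workers and $m$ over the malicious ones. Fix an integer $L$ with $n\varepsilon^L<1$, and put
\[
\Phi=\sum_jk_j+\sum_{j,m}(c_j+k_j+L-c_m)^+ .
\]
Mark a round if a rational worker cheats, or if some $j$ and $m$ with $c_m<c_j+L$ both reply. In an unmarked round, a rational worker $j$ that replies is honest and faces cheaters of total weight at most $n\varepsilon^Lw_j<w_j$. It is rewarded, and $\Phi$ does not increase. In an audited round, neither $k_j$ nor $c_j+k_j$ increases. If the round is also marked, then some $k_j$ drops, or a positive term of the second sum drops because $c_m$ grows. So $\Phi$ decreases by at least $1$. In an unaudited marked round, $\Phi$ increases by at most $KN^2$.

If $q>KN^2/(KN^2+1)$, each marked round lowers $\Phi$ in conditional expectation by at least $q-(1-q)KN^2>0$. As $\Phi\ge0$, the expected number of marked rounds is finite.

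Finally, suppose that all malicious workers have $d_m=1$. The difference $c_j-c_m$ grows only if $j$ is caught in a round that does not select $m$. Before such a round, $\varepsilon^{c_j}\ge\rho_j\ge\rho_m=\varepsilon^{c_m}$. Hence $c_j\le c_m+1$ at all times. So $\Phi$ is bounded, and Lemma~\ref{lem:mark}(b) applies. \qed
\end{proof}

These results suggest that the master should forgive cheating, which rational workers unlearn, and should not forgive absence, which does not improve. Doing so makes the necessary condition sufficient.

\begin{theorem}\label{thm:repair}
Consider \Top{} with \Lin{} weights, and with the responsiveness replaced by $s_i=\varepsilon^{\mu_i}$, where $\mu_i$ is the number of rounds that $i$ has missed. In a pool of altruistic, malicious and rational workers, eventual correctness holds if and only if there is an anchor.
\end{theorem}
\begin{proof}
Necessity is Observation~\ref{obs}. Responsiveness affects only the selection, which is not used in the proofs of Lemmas~\ref{lem:finish} and~\ref{lem:settle}. So executions settle, and the reputation of an anchor is bounded away from $0$. A persistent worker that is not an anchor has $w_i\to0$ or $s_i\to0$. Hence late rounds select an anchor, and Lemma~\ref{lem:finish} applies. \qed
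\end{proof}

We now allow a rational anchor and Byzantine workers at the same time, and ask for the fewest errors. Define
\[
V=\frac{1-q}{q}\sum_{j\ge1}\Bigl(1-\frac{jn}{N}\Bigr)^+ .
\]
For an altruistic anchor let $\ell^*=0$. For a rational anchor $i$ with $\Ben-\Cost>a_i$, let
\[
\ell^*=\Bigl\lceil\frac{1}{\alpha_w\min\{\Pun+a_i,\ \Ben-\Cost-a_i\}}\Bigr\rceil .
\]

\begin{theorem}\label{thm:upper}
Consider a pool with $N-1$ Byzantine workers and an anchor $i$ that is altruistic, or rational with $\Ben-\Cost>a_i$. For every $\ell\ge1$, \Prob{} satisfies eventual correctness. If $\ell\ge\ell^*$, its expected total number of errors is at most $V$, and at most $\lceil N/n\rceil(\ell+n)$ rounds have $\pa\ne q$.
\end{theorem}
\begin{proof}
Consider one visit. After the probation, each round with $\pa=1$ removes a trusted worker, so there are at most $n$ such rounds. An error requires the trusted replies to agree on a wrong value. Each time they do, there is an audit with probability $q$, and that audit ends the visit. So, given the order of the pool and the past, the visit has at most $(1-q)/q$ errors in expectation.

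Suppose that the visited group contains $i$ and the probation lasts at least $\ell^*$ rounds. If $i$ is rational, each of these rounds lowers $p_i$ by at least $1/\ell^*$ or leaves it at $0$, so $p_i=0$ at the end. While $i$ is trusted and honest, every round is audited or accepts its value. So $i$ is always rewarded, it remains honest and trusted, and the visit never ends.

Since the probation doubles with each pass, the number of visits is bounded. The first paragraph then gives eventual correctness. If $\ell\ge\ell^*$, the master never goes beyond the first group that contains $i$, and makes no error there. At least $j$ groups precede that group with probability $(1-jn/N)^+$. Both bounds follow. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose a mechanism satisfies eventual correctness in all pools with one altruistic anchor and $N-1$ Byzantine workers. For every $\eta>0$ there is such a pool in which its expected total number of errors is at least $V-\eta$.
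\end{theorem}

The intuition is that the Byzantine workers can wait until the master audits with probability $q$, and each audit that catches them exposes only $n$ workers.

\begin{proof}
Choose the anchor $u$ uniformly at random. Given a schedule $t_1<\dots<t_M$, the Byzantine workers always reply. In a scheduled round that does not select $u$ they return a common wrong value, and in all other rounds they are honest. The replies are thus unanimous in every round.

We fix the schedule inductively. By eventual correctness under the schedule $t_1,\dots,t_{k-1}$, we can choose $t_k>t_{k-1}$ with $\Pr(\pa(t_k)\ne q)\le1/M^2$. This probability is the same under the full schedule, because the master's view is the same until its audit decision in round $t_k$. Let
\[
S=\sum_{k=1}^M\Pr\bigl(u\notin W^{t_k}\text{ and }\pa(t_k)=q\bigr),
\]
and let $X$ count the audits that find a wrong value. Then $\E X\le qS+1/M$. The expected number of errors is at least $(1-q)S\ge\frac{1-q}{q}(\E X-1/M)$.

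Fix an integer $j$ with $1\le j<N/n$. Using the master's random bits, which are independent of $u$, simulate a run in which all replies are unanimous and an audit finds them wrong exactly in the scheduled rounds. Stop after the $j$-th audited scheduled round, or after round $t_M$ if there is none. At most $jn<N$ workers are selected in the audited scheduled rounds. For every $u$ outside this set, the master's real view equals the simulated one up to the stop.

Since $\pa\ge q$, the simulation reaches $j$ audited scheduled rounds with probability at least $\Pr(\mathrm{Bin}(M,q)\ge j)$. Hence
\[
\Pr(X\ge j)\ge\Pr(\mathrm{Bin}(M,q)\ge j)\,(1-jn/N).
\]
Sum over $j$ and take $M$ large. The expected number of errors is at least $V-\eta$ on average over $u$, and therefore for some $u$. \qed
\end{proof}

\section{Discussion}

We ran no simulations, but our results apply to the scenarios S4--S6 simulated in~\cite{pool}. These have $N=9$, $n=5$ and regular rational workers. In S4 all workers are rational anchors, and eventual correctness holds under all three reputation types.

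Scenario S5 has one rational anchor and eight rational part-timers. The runs reported in~\cite{pool} appear to reach eventual correctness, but by our theorems it fails with positive probability under all three types. Under \Lin{} and \Boinc{} the cheating does stop, as observed there. The failure comes from losing the anchor, after which some rounds have no reply. Theorem~\ref{thm:repair} removes this failure.

Scenario S6 has one rational anchor and eight partially available malicious workers. Eventual correctness holds under \Lin{} and \Boinc. This composition satisfies (B) but neither (A) nor (C), so by Theorem~\ref{thm:exp} the outcome under \Expo{} depends on the numerical parameters. We have not determined the exact threshold for such compositions, and we do not decide this case for the values used in~\cite{pool}.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\paragraph{\bfseries Proof of Lemma~\ref{lem:lock}.}
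Let $H$ be a set of $n$ part-timers, fix $h\in H$, and put $H'=H\setminus\{h\}$. Let $Z$ be the set of workers with $d_i=1$. Since (A) fails, they are rational or malicious. Let $Y$ be the set of remaining workers, all of which have $d_i<1$.

Put $\lambda_k=1/(k+1)$ for \Lin{} and $\lambda_k=\varepsilon^k$ for \Expo. This is the reputation of a worker of $Z$ that was audited $k$ times and caught each time. Fix $\kappa\ge1$ with $\lambda_\kappa<\min_{i\in H}d_i$. We build a finite history of positive probability after which every worker outside $H$ has reputation at most $\lambda_\kappa$ and is ranked below all of $H$.

\emph{Selection.} Each round of this history selects $H'$ and one \emph{guest}, which has the highest reputation outside $H'$. Such a selection has positive probability provided that
\begin{equation}\label{eq:inv}
\rho_i\ge\rho_j\qquad\text{for all } i\in H' \text{ and } j\notin H,
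\end{equation}
which we verify below. Workers of $H$ are honest whenever they reply, workers of $Z$ always cheat, and workers of $Y$ never reply. Thus reputations outside $H$ never increase.

Whenever a worker of $Y$ has higher reputation than the intended guest, we first insert an \emph{idle} round. Its guest is a most reputable worker of $Y$, all of $H'$ reply, and there is no audit unless $\pa=1$. An idle round does not raise $\pa$. The intended guests have reputation above $\lambda_{\kappa+1}$, while a worker of $Y$ that was selected $t$ times has reputation $1/(t+1)$. So finitely many idle rounds are inserted.

\emph{The history.} Start with $M$ audited rounds in which $H$ is selected and all its members reply honestly. This is possible because $y_i<1$. All reputations remain $1$. By regularity, if $M$ is large then every rational worker of $H$ ends with $p_i=0$. From now on these workers reply only in rounds that are audited or have no cheater, so they keep $p_i=0$.

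Next come stages $k=0,\dots,\kappa$. At the start of stage $k$, every $z\in Z$ has $\rho_z=\lambda_k$, and has $p_z>0$ if it is rational. For $k\ge1$ we also have $\rho_h>\lambda_k$ and $\pa<1$. A stage has four steps, of which stage $0$ skips the first two.
\begin{enumerate}
\item The guest is $h$, which misses unaudited rounds while $H'$ replies, until $\rho_h\le\lambda_k$. Each miss multiplies $\rho_h$ by at least $(M+1)/(M+2)$. So for large $M$ the step ends with $\lambda_{k+1}<\rho_h\le\lambda_k$. In stage $0$ these inequalities already hold.
\item Each rational $z\in Z$ in turn is the guest of unaudited rounds that all of $H'$ miss, until $p_z=1$. It is the only replier, so it is rewarded, and $p_z$ grows by $\alpha_w(\Ben-a_z)>0$ before truncation.
\item Each $z\in Z$ in turn is the guest of one audited round, in which $H'$ replies. Its reputation falls to $\lambda_{k+1}$. If $z$ is rational, then $p_z$ was $y_z$ or $1$, and it stays positive because $\delta_z<y_z$.
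\item The guest is $h$ in one audited round, in which all of $H$ reply. Nobody cheats, so this round leaves $\pa<1$. It also leaves $\rho_h>\lambda_{k+1}$.
\end{enumerate}
The conditions for the next stage now hold.

To verify~\eqref{eq:inv}, note that $H'$ misses only the non-idle rounds of Step~2. Their total number has a bound $D$ that does not depend on $M$. So for large $M$, reputations in $H'$ are always at least $(M+1)/(M+1+D)>\lambda_1$. Up to the first such round they equal $1$, and~\eqref{eq:inv} is clear. In that round the guest has reputation at most $\lambda_1$. The same is therefore true of every worker outside $H$, then and later, which proves~\eqref{eq:inv}.

\emph{The continuation.} Let $\lambda$ be the highest reputation outside $H$ at the end. Just before the last round, $\lambda\le\rho_h\le\lambda_\kappa<1$, and the reply of $h$ in that round strictly increases $\rho_h$. So $\rho_i>\lambda$ for all $i\in H$. While this lasts, exactly $H$ is selected, and its members remain honest with weight $1$. For $i\in H$, the inequality $\rho_i>\lambda$ says that
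\[
(1+\text{number of replies of }i)-\lambda\,(1+\text{number of selections of }i)>0 .
\]
While $H$ is selected, these $n$ quantities follow independent random walks with positive starting points and drifts $d_i-\lambda>0$. A random walk with positive drift has a positive probability of never going below its starting point. So with positive probability $H$ is selected forever. \qed

\paragraph{\bfseries Proof of Theorem~\ref{thm:exp}(iii).}
The pool has a malicious worker $m$ with $d_m<1$. It has at most $n-2$ altruistic workers, and all of them are part-timers. Let $O$ be the set of workers other than $m$ that are not altruistic. Put $\theta=2^{-n}/(4N)$ and $\gamma=2^{-n}\theta$. Take $\alpha_m=0$ and $q=d_m=\theta$, and let every other availability below $1$ equal $1/2$. Take also
\[
\alpha_w=1,\quad a_i=0,\quad y_i=\tfrac12,\quad \Ben=2,\quad \Cost=1,\quad \Pun=\tfrac14 .
\]
The rational workers are regular. The value of $\varepsilon$ is arbitrary, and logarithms are to the base $1/\varepsilon$.

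Call $j\in O$ \emph{primed} if it is malicious or has $p_j=1$. With these parameters, a primed worker stays primed at least until it is caught. A rational worker is primed after any unaudited round in which it replies and the wrong value is accepted, whether or not it cheated.

\emph{Counting progress.} Let $c_*(r)=\min_{j\in O}c_j$ and $c_m(r)$ be taken at the start of round $r$. At that time every responsiveness lies in $[1/r,1]$. At most $n-1$ workers are outside $O$, so round $r$ selects a worker $j_r$ of highest reputation in $O$. It satisfies $\varepsilon^{c_{j_r}}\ge\varepsilon^{c_*(r)}/r$, that is, $c_{j_r}\le c_*(r)+\log r$.

Call round $r$ \emph{productive} if $j_r$ is caught in it or goes from unprimed to primed. Let $G_r$ be the number of productive rounds before round $r$. For each worker $j$ and each value of $c_j$, there is at most one priming and one catch. Since $c_*$ is non-decreasing,
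\[
G_r\le2N\bigl(c_*(r)+\log r+1\bigr).
\]
Say that $m$ \emph{leads} in round $r$ if $c_*(r)-c_m(r)>\log(Nr)$. By the last bound, $m$ leads whenever
\begin{equation}\label{eq:lead}
\frac{G_r}{2N}-c_m(r)>1+\log(Nr^2).
\end{equation}

If $m$ leads, then $w_m>Nr\,w_j$ for all $j\in O$. So $m$ has higher reputation than every worker of $O$ and is selected, and $w_m>w(O)$. The round is then productive with conditional probability at least $\gamma$. Indeed, if $j_r$ is primed, it is caught with probability at least $\theta/2$. If not, it is enough that $j_r$ and $m$ reply, no altruistic worker replies, and there is no audit. This has probability at least $\frac12\cdot\theta\cdot2^{-(n-2)}\cdot\frac12=\gamma$. The latter event causes an error whether or not $j_r$ is primed. By Borel--Cantelli, it remains to show that with positive probability $m$ leads in all late rounds.

\emph{Gaining the lead.} Let $T$ be a large multiple of $N+1$. The following history of the first $T$ rounds has positive probability. Workers outside $O$ never reply, selected workers of $O$ reply and cheat, and the master audits exactly when all selected workers of $O$ are primed. (Each $p_j$ stays in $\{1/2,3/4,1\}$, so cheating remains possible.) Every unaudited round increases the number of primed workers. So among any $N+1$ consecutive rounds one is audited, and hence productive. This gives $G_{T+1}\ge T/(N+1)\ge\gamma T$ and $c_m(T+1)=0$. We condition on such a history.

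\emph{Keeping the lead.} For $t>T$, let $\xi_t$ indicate that round $t$ is productive or that $m$ does not lead in it. Let $\zeta_t$ indicate that $m$ is caught in round $t$. Given the past, $\xi_t/(2N)-\zeta_t$ has mean at least $\gamma/(2N)-\theta^2=\gamma/(4N)$. By Azuma--Hoeffding, with probability at least $1-\sum_{r>T}e^{-r^{1/3}/8}$ we have
\[
\sum_{T<t<r}\Bigl(\frac{\xi_t}{2N}-\zeta_t\Bigr)\ge\frac{\gamma(r-1-T)}{4N}-r^{2/3}\qquad\text{for all }r>T .
\]
Choose $T$ so large that this probability is at least $1/2$, and that
\[
\frac{\gamma(r-1)}{4N}-r^{2/3}>1+\log(Nr^2)\qquad\text{for all }r>T .
\]
On the event above, let $r>T$ and suppose that $m$ led in every round $t$ with $T<t<r$. Then $G_r=G_{T+1}+\sum_{T<t<r}\xi_t$, and so
\[
\frac{G_r}{2N}-c_m(r)\ge\frac{\gamma T}{2N}+\frac{\gamma(r-1-T)}{4N}-r^{2/3}\ge\frac{\gamma(r-1)}{4N}-r^{2/3}.
\]
Thus~\eqref{eq:lead} holds and $m$ leads in round $r$. By induction, $m$ leads in every round after $T$. \qed

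\end{document}
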